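# Momentum-Based Cooperative Reinforcement Learning with Minimax Regret under Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speedup guarantees in multi-agent reinforcement learning usually give each agent an independent copy of the environment. When the agents share one realization of an unknown environment, the optimal regret has been open since the work of Lancewicki, Rosenberg and Mansour (2022), for both stochastic and adversarial losses. We show that it is $\tilde\Theta\big(\sqrt{H^3S(1+A/N)T}\big)$ per agent for all $T\ge H^3S^3A^2$. Here $N$, $T$, $H$, $S$ and $A$ are the numbers of agents, episodes, layers, states per layer and actions. The upper bound is attained by a polynomial-time algorithm, MCPO, for every $N$, with high probability, against an adaptive adversary, and under arbitrary correlation between the agents. MCPO uses momentum and importance weights to follow the drift that its own updates cause in the data distribution. The lower bound holds even for fixed, known losses.

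## I. Introduction

A main reason to let $N$ agents learn together is that each should then need $N$ times less experience. Yue, Hua, Chen and Ren [1] prove such a speedup for finding stationary points of the policy objective. Their agents' data distribution changes with every update. They compensate with a recursive momentum estimator, corrected by the importance weight between consecutive policies. Like most speedup results, theirs assumes that the agents sample independently.

Agents that act at the same time in the same system, however, face the same random events. Two packets sent over one link meet the same congestion. Lancewicki, Rosenberg and Mansour [2] call this *non-fresh randomness*: agents that take the same action in the same state see the same loss and the same next state. They determined the optimal per-agent regret when the transitions are known, and left it open when the transitions are unknown. For stochastic losses, their bound improves only as $N^{-1/4}$. For adversarial losses, it needs $\sqrt T$ agents and is linear in $S$. The difficulty is that the probability of observing a state–action pair is unknown and moves with the policy, while averaging over agents does not remove the transition noise.

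**Contributions.** We settle the problem up to logarithmic factors and a lower-order term (Table I). Our algorithm, *Momentum-based Cooperative Policy Optimization* (MCPO), carries the idea of [1] over to regret minimization. We prove that the importance weight of a whole trajectory between consecutive policies is $1\pm\tilde{\mathcal O}(\eta H)$ with high probability, where $\eta$ is the stepsize. Two momentum recursions can therefore follow the state probabilities and the losses. The tracked probabilities drive a server-side adjustment that cancels the accumulated error of the empirical transition model. We also show that the lower bound of [2] is not tight, and raise its $N$-independent term by a factor of $\sqrt H$.

**Table I.** Per-agent regret under non-fresh randomness with unknown transitions. Logarithms and lower-order terms are omitted.

| Result | Losses | Regret |
|---|---|---|
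| Upper bound [2] | stochastic | $\sqrt{H^5ST}+\sqrt{H^7SAT/\sqrt N}$ |
| Upper bound [2], needs $N=\sqrt T$ | adversarial | $\sqrt{H^4S^2T}$ |
| No cooperation [4], [5] | adversarial | $\sqrt{H^3SAT}$ |
| Lower bound [2] | stochastic | $\sqrt{H^2ST}+\sqrt{H^3SAT/N}$ |
| **Upper and lower bound (ours)** | both | $\sqrt{H^3ST}+\sqrt{H^3SAT/N}$ |

## II. Related Work

The closest work is [2]. Its analysis for known transitions already measures the benefit of cooperation through the quantity $\pi(a|s)+1/N$, as we do. For a single agent with adversarial losses, bandit feedback and unknown transitions, Jin et al. [3] obtained regret $\tilde{\mathcal O}(H^2S\sqrt{AT})$. The optimal rate was reached only recently, by Li and Tsuchiya [4] and Zhang [5]. Levy et al. [6] come within a factor $\sqrt H$ of it with model-free policy optimization; see also [7], [8]. Our rate is thus not new for $N=1$. What is new is the optimal dependence on $N$, jointly with $H$, $S$ and $A$.

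Recursive momentum is due to Cutkosky and Orabona [9], and its importance-weighted form appears in [10] and [1]. We apply it to state probabilities instead of gradients. We also use several established devices: bonuses that cancel terms weighted by the comparator [11], soft Bellman backups [12], the law of total variance [13], second-order corrections to exponential weights [14], and systematic sampling [15]. Our loss estimate is related to the use of waiting times as inverse probabilities [16] and of last observed losses as predictions [17]. Our server-side adjustment is in the spirit of defensive forecasting [18].

## III. Cooperative Reinforcement Learning

An episodic *Markov Decision Process* (MDP) has disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of $S$ states each, an initial state $s_1\in\mathcal S_1$, a terminal state $s_{H+1}$, and $A$ actions. For a pair $x=(s,a)$, the unknown law $P(\cdot|x)$ is supported on the next layer. We write $Pf(x)=\sum_{s'}P(s'|x)f(s')$ and $\langle f,g\rangle=\sum_xf(x)g(x)$. For a Markov policy $\pi$, we write $\pi(x)=\pi(a|s)$, let $\mu^\pi(s)$ be the probability of visiting $s$, and set $q^\pi(x)=\mu^\pi(s)\pi(x)$.

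In episode $t\in[T]$, an adversary who has seen the earlier episodes chooses mean losses $\ell_t(x)\in[0,1]$. Simultaneously, a server assigns a policy $\pi^i_t$ to each agent $i\in[N]$. At layer $h$, agent $i$ visits $x^i_{t,h}=(s^i_{t,h},a^i_{t,h})$ and observes a loss $c^i_{t,h}\in[0,1]$ with mean $\ell_t(x^i_{t,h})$. The observations are pooled after the episode. Stochastic losses are the case of constant $\ell_t$. The regret is that of the worst agent:
$$\mathrm{Reg}_T=\max_{i\in[N]}\sum_{t=1}^T\langle q^{\pi^i_t},\ell_t\rangle-\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$

Under *non-fresh randomness*, each episode draws one loss and one next state for each pair, independently across pairs. All agents that visit a pair receive its draw.

## IV. MCPO: Momentum-Based Cooperative Policy Optimization

For a confidence level $\delta\in(0,1)$, let
$$D=HS\Big(1+\frac AN\Big),\qquad \iota=\ln\frac{12NHSAT^2}{\delta},$$
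$$\eta=\frac1{\sqrt{\iota DT}},\qquad \epsilon=24H\iota\eta,\qquad \nu=e^{-\epsilon},\qquad \lambda=\frac{\iota}{H}\sqrt{\frac DT}. \tag{1}$$

The server maintains:

- a policy $\pi_t$, initially uniform;
- estimates $\hat\mu_t(s)$ of the state probabilities and $b_t(x)$ of the losses, initially $0$;
- a residual sum $G_t(x)$, initially $0$, and a counter $C_t(x)$, initially $1$;
- the number $n_t(x)$ of earlier episodes in which $x$ was visited, and the empirical law $\hat P_t(\cdot|x)$ of one next state from each such episode, taken from the visitor of lowest index. This law is uniform if $n_t(x)=0$.

Each episode has three phases. We omit the argument $x=(s,a)$ when it is clear.

***1) Planning phase:*** The server computes
$$\rho_t=2\max\{\pi_t(x),1/N\},\qquad \hat q_t=\hat\mu_t(s)\pi_t(x),\qquad \hat W_t=\hat q_t/\rho_t,$$
$$w_t=4H\sqrt{\frac{S\iota}{\max\{n_t,1\}}},\qquad \kappa_t=8\sqrt{\frac{\epsilon\iota}{\hat W_t}},\qquad \alpha_t=\frac{\iota}{C_t},\qquad \theta_t=e^{-\alpha_t(C_t+G_t)},$$
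with $\kappa_t=\infty$ if $\hat W_t=0$. Here $w_t$ bounds the error of the model and $\kappa_t$ the relative error of $\hat q_t$. The number $\theta_t$ is a threshold, learned at rate $\alpha_t$. A pair is *trusted* if
$$t>1+\iota/\epsilon,\qquad w_t\le1,\qquad \kappa_t\le\tfrac12,\qquad \alpha_t\le\lambda\hat W_t, \tag{2}$$
and *flagged* otherwise. Its bonus is $\beta_t=w_t^2+2\kappa_t^2$ if it is trusted and $\beta_t=3$ if it is flagged. Its sign is $\sigma_t=+1$ if it is trusted and $\hat q_t\ge\theta_t$, and $\sigma_t=-1$ otherwise.

Starting from $V_t(s_{H+1})=0$, the server sets, for $h=H,\dots,1$ and $s\in\mathcal S_h$,
$$y_t=\mathrm{clip}_{[-3(H-h),\,H-h]}\big(\hat P_tV_t+\sigma_tw_t\big),\qquad Q_t=b_t-\beta_t+y_t,$$
$$V_t(s)=-\frac1\eta\ln\sum_a\pi_t(a|s)e^{-\eta Q_t(s,a)}. \tag{3}$$
With $\Gamma_t(x)=Q_t(x)-V_t(s)$, the next policy is
$$\pi_{t+1}(x)=\pi_t(x)e^{-\eta\Gamma_t(x)}. \tag{4}$$

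***2) Local phase:*** The server draws independent uniform numbers $U_{t,1},\dots,U_{t,H}\in[0,1)$. For each state $s$, it splits $[0,1)$ into intervals of lengths $\pi_t(a|s)$. In layer $h$, the policy $\pi_t^i$ takes the action whose interval contains $(U_{t,h}+i/N)\bmod 1$. The agents then roll out their policies without communicating.

Let $\mathcal N_t(x)$ be the set of agents that visit $x$. The $N$ points are equally spaced, so
$$|\mathcal N_t(x)|\le N\pi_t(x)+1\le N\rho_t(x),\qquad\text{while}\qquad \sum_x\rho_t(x)\le2D. \tag{5}$$

***3) Global phase:*** For $s\in\mathcal S_h$, let $I_t(s)=\mathbf 1\{s^1_{t,h}=s\}$. The state probabilities are updated by importance-weighted momentum:
$$\hat\mu_{t+1}(s)=\nu\big(\hat\mu_t(s)-I_t(s)\big)+\omega_{t,h}I_t(s),\qquad \omega_{t,h}=\mathrm{clip}_{[\nu,1/\nu]}\prod_{j<h}\frac{\pi_{t+1}(x^1_{t,j})}{\pi_t(x^1_{t,j})}. \tag{6}$$
For a pair $x$ in layer $h$, the loss estimate is updated by
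$$\tilde b_t=b_t+\frac1{N\rho_t}\sum_{i\in\mathcal N_t(x)}(c^i_{t,h}-b_t),\qquad b_{t+1}=(1-4\epsilon)\tilde b_t. \tag{7}$$
Finally, the server adjusts the threshold through
$$g_t=\frac{\mathbf 1\{x\text{ trusted}\}}{N\max\{\hat q_t,\theta_t\}}\sum_{i\in\mathcal N_t(x)}\big(V_t(s^i_{t,h+1})-y_t\big),$$
$$G_{t+1}=G_t+g_t-\alpha_tg_t^2,\qquad C_{t+1}=C_t+\mathbf 1\{x\text{ flagged}\}. \tag{8}$$

> **Algorithm 1: MCPO.** For $t=1,\dots,T$:
> 1. The server classifies the pairs by (2) and computes $\pi_{t+1}$ by (3) and (4).
> 2. The agents roll out the policies $\pi_t^1,\dots,\pi_t^N$ drawn from $\pi_t$.
> 3. The server applies (6)–(8) and updates $n_t$ and $\hat P_t$.

An episode takes $\mathcal O(HS^2A+NHA)$ arithmetic operations.

The estimates $b_t$ and $y_t$ need not be accurate in any single episode. It suffices that their plain sums over episodes are not much too high, and that their sums weighted by the agents' visits are not much too low. For $b_t$, this holds because (7) forgets at least as fast as the visit probabilities can fall. For $y_t$, it holds because the server errs upward when a pair is visited more often than the threshold, and downward otherwise.

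## V. Theoretical Analysis

### A. Notations and Assumptions

The upper bound constrains only each agent's marginal law.

**Assumption 1.** Condition on the earlier episodes, on $\ell_t$, on the assigned policies, and on all observations of episode $t$ up to the actions in layer $h$. Then, for each $i$, the state $s^i_{t,h+1}$ has law $P(\cdot|x^i_{t,h})$ and $c^i_{t,h}$ has mean $\ell_t(x^i_{t,h})$.

Both non-fresh randomness and independent sampling satisfy this assumption.

Let $\mathbb E_t$ denote expectation given the earlier episodes and $\ell_t$. Everything computed in the planning phase, including $\pi_{t+1}$, is fixed under $\mathbb E_t$. The $U_{t,h}$ are independent, so under $\mathbb E_t$ each agent's trajectory has the law induced by $\pi_t$. Write $\mu_t=\mu^{\pi_t}$, $q_t=q^{\pi_t}$, and
$$W_t=\frac{q_t}{\rho_t}=\tfrac12\mu_t(s)\min\{1,N\pi_t(x)\},\qquad \Delta_t=PV_t-y_t.$$
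Let $\mathcal T(x)$ and $\mathcal F(x)$ be the sets of episodes in which $x$ is trusted and flagged. Thus $C_{T+1}(x)=1+|\mathcal F(x)|$. The symbol $\lesssim$ hides universal constants only.

Besides the Azuma–Hoeffding inequality, we use the following form of Freedman's inequality [19]. If $a>0$ is fixed, $\mathbb E_tM_t=0$ and $M_t\le1/a$, then with probability at least $1-e^{-\iota}$,
$$\sum_tM_t\le a\sum_t\mathbb E_tM_t^2+\iota/a. \tag{9}$$
In particular, for $X_t\in[0,B]$, fixed $a\in(0,1]$ and either fixed sign, with the same probability,
$$\pm\sum_t(X_t-\mathbb E_tX_t)\le a\sum_t\mathbb E_tX_t+B\iota/a. \tag{10}$$

The lemmas below assume
$$\epsilon\le\tfrac14,\qquad \lambda H\le\tfrac18,\qquad 25Te^{-\iota}\le\epsilon^2. \tag{11}$$

### B. Main Results

**Theorem 1.** *Under Assumption 1, for every $N$ and every adaptive adversary, MCPO satisfies, with probability at least $1-\delta$,*
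$$\mathrm{Reg}_T\lesssim\sqrt{H^3S\Big(1+\frac AN\Big)T\iota^3}+H^3S^2A\iota^2.$$

*Proof.* If $T<10^4\iota^2D$, then $\mathrm{Reg}_T\le HT\le100\iota H\sqrt{DT}$. Otherwise the first two conditions in (11) hold, since $D\ge H$. The third holds since $D\le2HSA$ gives $\epsilon^2\ge288/(SAT)$. Substitute (1) into Theorem 3 below. Using $D\ge H$ again, every term but the last is $\lesssim H\sqrt{DT\iota^3}$. ∎

**Theorem 2.** *Let $H\ge3$, $S\ge4$, $A\ge2$ and $T\ge HS(1+A/N)$. For every algorithm, there is an MDP with non-fresh randomness and fixed, known losses on which*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{700}\sqrt{H^3S\Big(1+\frac AN\Big)T}.$$

Theorem 2 is proved in Section VI.

***Remarks.*** Take $\delta=1/T$. For $T\ge H^3S^3A^2$, the two theorems determine the minimax expected regret up to logarithms, and the rate is the same for stochastic and adversarial losses. The number of episodes needed for a given small average regret falls linearly in $N$ up to $N=A$, and then saturates. With known transitions and adversarial losses, the rate is $\sqrt{H^2S(1+A/N)T}$ [2]. Not knowing the transitions therefore costs a factor of $\sqrt H$, however many agents there are.

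### C. Detailed Proofs

Each concentration step below fails with probability at most $e^{-\iota}$, and none needs another to hold. We state the lemmas on the event that all of them hold, and count them in the proof of Theorem 3. We begin with the effect of the signs.

**Lemma 1.** *All values of $Q_t$, $V_t$ and $y_t$ lie in $[-3H,H]$. Moreover, $|\Delta_t|\le2w_t$, $\sigma_t\Delta_t\le0$ and $Q_t\le PV_t+3$.*

*Proof.* By (5), $\tilde b_t$ is a convex combination of $b_t$ and observed losses, so $b_t,\tilde b_t\in[0,1]$. Also $\beta_t\in[0,3]$. Hence $Q_t$ and $V_t$ lie in $[-3(H-h+1),H-h+1]$ on layer $h$, and $PV_t(x)$ lies in the clipping interval of $y_t(x)$.

The successive next states recorded for $x$ are i.i.d. with law $P(\cdot|x)$. The empirical law of $n$ such samples has $\ell_1$ error above $u$ with probability at most $2^Se^{-nu^2/2}$ [20]. Taking $u=2\sqrt{S\iota/n}$ for each $x$ and $n\le T$ gives $|(\hat P_t-P)V_t|\le w_t$. This is also true when $n_t=0$.

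So $\hat P_tV_t+\sigma_tw_t$ lies between $PV_t$ and $PV_t+2\sigma_tw_t$, and clipping moves it toward $PV_t$. This proves the claims on $\Delta_t$. Finally, $Q_t-PV_t\le1-\Delta_t\le3$, because $\Delta_t<0$ is possible only for trusted pairs, where $w_t\le1$. ∎

A sum of $H$ values of $\Gamma_t$ could be of order $H^2$. The next lemma shows that along a trajectory it is of order $H$.

**Lemma 2.** *Fix $t$, let $(x_h)=(s_h,a_h)$ be a trajectory of $\pi_t$, and set $Z_h=\sum_{j<h}\Gamma_t(x_j)$. Then*
$$\sum_s\mu_t(s)\operatorname{Var}_{a\sim\pi_t(\cdot|s)}Q_t(s,a)+\sum_xq_t(x)\operatorname{Var}_{s'\sim P(\cdot|x)}V_t(s')\le40H^2, \tag{12}$$
*and $\mathbb E_t\,e^{|Z_h|/(12H)}\le24$ for every $h$.*

*Proof.* Drop the index $t$, and let $\bar Q=Q+3H$ and $\bar V=V+3H$, both in $[0,4H]$. By Jensen's inequality, $\mathbb E_aQ(s,a)\ge V(s)$, so
$$\mathbb E_a\bar Q(s,a)^2\ge\operatorname{Var}_aQ(s,a)+\bar V(s)^2.$$
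By Lemma 1, $\bar Q^2-(P\bar V)^2\le3\cdot8H$, so
$$P(\bar V^2)(x)\ge\operatorname{Var}_{s'}V(s')+\bar Q(x)^2-24H.$$
Taking expectations and telescoping over the layers bounds the left side of (12) by $16H^2+24H^2$.

For the second claim, let $Y=4H$ and $\xi=\pm1/(3Y)$. On $[-3H,H]$, define $E(v)=e^{(v+3H)/Y}\in[1,e]$ and $\psi=4-E\in[4-e,3]$. The function $F(v)=e^{\xi v}\psi(v)$ satisfies
$$F'=e^{\xi v}\Big(\xi\psi-\frac EY\Big)\le0,\qquad F''=e^{\xi v}\Big(\xi^2\psi-\frac{(1+2\xi Y)E}{Y^2}\Big)\le0.$$
Hence $\mathbb E_aF(Q)\le F(\mathbb E_aQ)\le F(V)$, that is,
$$\mathbb E_a\big[e^{\xi\Gamma(s,a)}\psi(Q(s,a))\big]\le\psi(V(s)).$$
The function $\psi$ is concave, decreasing and $(e/Y)$-Lipschitz. Since $PV\ge Q-3$,
$$P(\psi\circ V)\le\psi(PV)\le\psi(Q)+\frac{3e}Y\le\Big(1+\frac{1.6}H\Big)\psi(Q).$$
Alternating the last two inequalities gives $\mathbb E[e^{\xi Z_h}\psi(V(s_h))]\le3e^{1.6}$. So $\mathbb Ee^{\xi Z_h}\le3e^{1.6}/(4-e)\le12$ for both signs of $\xi$. ∎

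We can now bound the drift of the data distribution.

**Lemma 3.** *For all $t\le T$ and $s\in\mathcal S_h$, we have $|\mu_{t+1}(s)-\mathbb E_t[\omega_{t,h}I_t(s)]|\le24e^{-\iota}$. For every pair,*
$$\rho_{t+1}\ge(1-\epsilon)\rho_t,\qquad W_{t+1}+\epsilon\ge(1-2\epsilon)(W_t+\epsilon). \tag{13}$$

*Proof.* By (4), the unclipped importance weight is $r=e^{-\eta Z_h}$, and $\mathbb E_t[rI_t(s)]=\mu_{t+1}(s)$. Clipping occurs only if $|Z_h|>\epsilon/\eta=24H\iota$. In that case, since $\eta\le1/(24H)$,
$$|r-\omega_{t,h}|\le e^{|Z_h|/(24H)}\le e^{-\iota}e^{|Z_h|/(12H)}.$$
Lemma 2 gives the first claim, and with it $\mu_{t+1}\ge\nu\mu_t-24e^{-\iota}$.

Next, $|\Gamma_t|\le4H$ gives $\pi_{t+1}\ge\nu\pi_t$. Therefore $\rho_{t+1}\ge\nu\rho_t$ and $W_{t+1}\ge\nu^2W_t-24e^{-\iota}$. Now (13) follows from $24e^{-\iota}\le2\epsilon^2$. ∎

The importance weight in (6) removes the lag of an ordinary moving average. Up to negligible terms, only sampling noise remains.

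**Lemma 4.** *If $t>1+\iota/\epsilon$, then $\mu_t(s)\le2\hat\mu_t(s)+14\epsilon\iota$. If $x$ is trusted in episode $t$, then $|q_t-\hat q_t|\le\kappa_t\hat q_t$.*

*Proof.* Fix $s\in\mathcal S_h$ and let $X_\tau=(\omega_{\tau,h}-\nu)I_\tau(s)\in[0,3\epsilon]$. Then
$$\hat\mu_t=\sum_{\tau<t}\nu^{t-1-\tau}X_\tau.$$
Let $\bar\mu_t$ be the same sum with $\mathbb E_\tau X_\tau$ in place of $X_\tau$. By Lemma 3, $\mathbb E_\tau X_\tau$ is within $24e^{-\iota}$ of $\mu_{\tau+1}-\nu\mu_\tau$. The sum telescopes, so for $t>1+\iota/\epsilon$,
$$|\bar\mu_t-\mu_t|\le\nu^{t-1}+24Te^{-\iota}\le\epsilon.$$

Apply (10) for each $s$, $t$, sign and $a\in\{2^{-1},\dots,2^{-T}\}$. It gives $|\hat\mu_t-\bar\mu_t|\le a\bar\mu_t+3\epsilon\iota/a$. Using $\bar\mu_t\le\hat\mu_t+|\hat\mu_t-\bar\mu_t|$ and $a\le1/2$, we obtain
$$|\hat\mu_t-\mu_t|\le2a\hat\mu_t+7\epsilon\iota/a.$$
The choice $a=1/2$ proves the first claim.

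For the second, $\hat W_t\le\hat\mu_t/2$ gives $\kappa_t^2\ge128\epsilon\iota/\hat\mu_t$. As $\hat\mu_t\le3\epsilon T$, we have $42/T\le\kappa_t^2\le1/4$, so the grid contains some $a\in(\kappa_t/8,\kappa_t/4]$. With this choice,
$$|\hat\mu_t-\mu_t|\le\kappa_t\hat\mu_t/2+56\epsilon\iota/\kappa_t\le\kappa_t\hat\mu_t.$$
Multiplying by $\pi_t(x)$ completes the proof. ∎

Next we treat the losses. The unknown quantity $W_t$ appears in the analysis of (7), but not in the update itself.

**Lemma 5.** *For every pair $x$,*
$$\sum_t(b_t-\ell_t)\le\frac\iota\epsilon+|\mathcal F(x)|+\sum_{t\in\mathcal T(x)}\kappa_t^2. \tag{14}$$
*Moreover,*
$$\sum_t\langle q_t,\ell_t-b_t\rangle\le2D(1+5\epsilon T)+H\sqrt{2T\iota}. \tag{15}$$

*Proof.* By (5) and (7),
$$\mathbb E_t\tilde b_t=(1-W_t)b_t+W_t\ell_t,\qquad \mathbb E_t(\tilde b_t-b_t)^2\le\mathbb E_t\frac{|\mathcal N_t(x)|}{N\rho_t}=W_t.$$
Let $\Omega_t=W_t+\epsilon$. Since $W_t\le1/2$, we have $(1-2\epsilon)\mathbb E_t\tilde b_t\le(1-\Omega_t)b_t+\Omega_t\ell_t$. Together with (13) and $1-4\epsilon\le(1-2\epsilon)^2$, this gives
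$$\frac{b_{t+1}}{\Omega_{t+1}}\le(1-2\epsilon)\frac{\tilde b_t}{\Omega_t}\le\frac{b_t}{\Omega_t}-b_t+\ell_t+M_t,\qquad M_t=(1-2\epsilon)\frac{\tilde b_t-\mathbb E_t\tilde b_t}{\Omega_t}.$$
Here $M_t\le1/\epsilon$ and $\mathbb E_tM_t^2\le1/\Omega_t$. Sum over $t$, use $b_1=0$, and apply (9) with $a=\epsilon$:
$$\sum_t(b_t-\ell_t)\le\frac\iota\epsilon+\sum_t\frac\epsilon{\Omega_t}.$$
We always have $\epsilon/\Omega_t\le1$. In trusted episodes, Lemma 4 gives $W_t\ge\hat W_t/2$, so $\epsilon/\Omega_t\le\kappa_t^2$. This proves (14).

For (15), the variable $\langle\rho_t,\tilde b_t-b_t\rangle$ lies in $[-H,H]$ and has conditional mean $\langle q_t,\ell_t-b_t\rangle$. By (13), $\rho_{t+1}b_{t+1}\ge(1-5\epsilon)\rho_t\tilde b_t$. So, for each pair,
$$\sum_t\rho_t(\tilde b_t-b_t)\le\rho_{T+1}+5\epsilon\sum_t\rho_t.$$
Sum over pairs using (5), and apply the Azuma–Hoeffding inequality. ∎

We turn to the transitions. Bounding each $|\Delta_t|$ by $2w_t$ would lose a factor of $\sqrt{HS}$ as well as the speedup. The threshold avoids both losses.

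**Lemma 6.** *Simultaneously for all functions $u$ from pairs to $[0,1]$,*
$$\sum_t\langle q_t-u,\Delta_t\rangle\le\sum_x\sum_{t\in\mathcal F(x)}2q_tw_t+\sum_xu(x)\Big(2C_{T+1}+\sum_{t\in\mathcal T(x)}2w_t\kappa_t\Big)+R,$$
*where $R\lesssim\lambda H^2T+H\sqrt{T\iota}+H^2\iota$.*

*Proof.* Fix a pair $x$ in layer $h$. Write $\bar\theta_t=\max\{\hat q_t,\theta_t\}$ and $e^i_{t,h}=V_t(s^i_{t,h+1})-y_t(x^i_{t,h})$, so that $|e^i_{t,h}|\le4H$. In a trusted episode, $\alpha_t\le\lambda\hat q_t/\rho_t$. By (5) and the Cauchy–Schwarz inequality,
$$\alpha_t|g_t|\le4\lambda H\le\tfrac12,\qquad \alpha_t\theta_tg_t^2\le\frac\lambda N\sum_{i\in\mathcal N_t(x)}(e^i_{t,h})^2. \tag{16}$$

*Step 1: the signs.* In a trusted episode, $\mathbb E_tg_t=q_t\Delta_t/\bar\theta_t$. By Lemma 1, either $\bar\theta_t=\hat q_t$ and $\Delta_t\le0$, or $\bar\theta_t=\theta_t$ and $\Delta_t\ge0$. In both cases,
$$(\hat q_t/\bar\theta_t)\Delta_t\le\Delta_t\le(\theta_t/\bar\theta_t)\Delta_t.$$
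Using Lemma 4 and $|\Delta_t|\le2w_t$, we obtain
$$q_t\Delta_t\le\theta_t\mathbb E_tg_t,\qquad \mathbb E_tg_t\le\Delta_t+2w_t\kappa_t. \tag{17}$$
In a flagged episode, $g_t=0$ and $0\le\Delta_t\le2w_t$.

*Step 2: the unweighted sum.* Fix $c\in[T+1]$, and let $a=\iota/c$ and $g'_t=g_t\mathbf 1\{C_t\le c\}$. By (16), $a|g'_t|\le1/2$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the products of the factors $\exp(ag_t'-a^2g_t'^2-a\mathbb E_tg_t')$ form a supermartingale. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_t(g_t'-ag_t'^2)\le\sum_t\mathbb E_tg_t'+c.$$
Require this for every $c$, and take $c=C_{T+1}$. Then $g'_t=g_t$ and $a\le\alpha_t$. With (17), this gives
$$-\sum_t\Delta_t\le-G_{T+1}+C_{T+1}+\sum_{t\in\mathcal T(x)}2w_t\kappa_t. \tag{18}$$

*Step 3: a potential.* Let $\Phi_t=\theta_t/\alpha_t=(C_t/\iota)\exp(-\iota-\iota G_t/C_t)$. For $|v|\le1/2$, we have $e^{-v+v^2}\le1-v+3v^2$. So in a trusted episode,
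$$\Phi_{t+1}\le\Phi_t-\theta_tg_t+3\alpha_t\theta_tg_t^2.$$
In a flagged episode only $C$ changes. With $v=\iota G/C$, we have $\partial\Phi/\partial C=(e^{-\iota}/\iota)(1+v)e^{-v}\le e^{-\iota}$, so $\Phi$ grows by at most $e^{-\iota}$.

Also $\Phi_1\le e^{-\iota}$. The inequality $e^v\ge\max\{0,v\}$ gives $\Phi_{T+1}\ge-u(x)(C_{T+1}+G_{T+1})$. Hence
$$\sum_t\theta_tg_t\le u(x)(C_{T+1}+G_{T+1})+(T+1)e^{-\iota}+3\sum_t\alpha_t\theta_tg_t^2. \tag{19}$$
Combine the first inequality of (17) with (19), add $u(x)$ times (18), and sum over $x$. The terms in $G_{T+1}$ cancel, and we obtain the claim with
$$R=1+3\sum_tB_t+\sum_t(\mathbb E_t\Xi_t-\Xi_t),\qquad B_t=\sum_x\alpha_t\theta_tg_t^2,\qquad \Xi_t=\sum_x\theta_tg_t.$$

*Step 4: bounding $R$.* By (16), $0\le B_t\le16\lambda H^3\le2H^2$. Trusted pairs have $|\Delta_t|\le2$, so (12) gives $\mathbb E_tB_t\le\lambda(40H^2+4H)$. By (10), $\sum_tB_t\lesssim\lambda H^2T+H^2\iota$.

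Next, let $k_t=\mathbf 1\{\text{trusted}\}\,\theta_t/\bar\theta_t\in[0,1]$. Then $\Xi_t$ is the average over $i$ of
$$\sum_hk_t(x^i_{t,h})\big(V_t(s^i_{t,h+1})-PV_t(x^i_{t,h})\big)+\sum_hk_t(x^i_{t,h})\Delta_t(x^i_{t,h}).$$
The first sum is a martingale along agent $i$'s trajectory, with second moment at most $40H^2$ by (12). The second is at most $2H$ in absolute value. By convexity, $\mathbb E_t\Xi_t^2\le88H^2$, whatever the correlation between the agents. We also always have $|\Xi_t|\le4H^2$. Applying (9) with $a=\min\{1/(8H^2),\sqrt{\iota/T}/H\}$ gives
$$\sum_t(\mathbb E_t\Xi_t-\Xi_t)\lesssim H\sqrt{T\iota}+H^2\iota.\qquad∎$$

It remains to bound what the agents pay for bonuses and flags.

**Lemma 7.**
$$\sum_t\langle q_t,\beta_t\rangle+\sum_x\sum_{t\in\mathcal F(x)}2q_tw_t\lesssim\frac{H\iota}\epsilon+\epsilon\iota DT+\frac{D\iota^2}\lambda+H^3S^2A\iota^2.$$

*Proof.* Since $3+2w\le4+w^2$, the left side is at most
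$$\sum_{t,x}q_tw_t^2+2\sum_x\sum_{t\in\mathcal T(x)}q_t\kappa_t^2+4\sum_x\sum_{t\in\mathcal F(x)}q_t.$$

For each $x$, we have $\sum_t\mathbf 1\{1\in\mathcal N_t(x)\}/\max\{n_t,1\}\le2+\ln T$. By (10) with $a=1/2$, it follows that $\sum_tq_t/\max\{n_t,1\}\lesssim\iota$. So the first sum is $\lesssim H^3S^2A\iota^2$.

In trusted episodes, $q_t\kappa_t^2\le\frac32\hat q_t\kappa_t^2=96\epsilon\iota\rho_t$. By (5), the second sum is $\lesssim\epsilon\iota DT$.

In the third sum, the episodes $t\le1+\iota/\epsilon$ contribute at most $H(1+\iota/\epsilon)$. The terms with $w_t>1$ are bounded by the first sum. For the other terms, Lemma 4 gives $q_t\le2\hat q_t+14\epsilon\iota\pi_t$, and the last summands total at most $14\epsilon\iota HST$. It remains to sum $\hat q_t$ over three cases.

- *$\kappa_t>1/2$.* Then $\hat q_t<256\epsilon\iota\rho_t$. The total is $\lesssim\epsilon\iota DT$.
- *$\alpha_t>\lambda\hat W_t$ and $\pi_t(x)\le1/N$.* Then $\hat q_t<2\iota/(\lambda NC_t)$, and $C_t(x)$ increases by one. The harmonic sum gives a total $\lesssim HSA\iota^2/(\lambda N)$.
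- *$\alpha_t>\lambda\hat W_t$ and $\pi_t(x)>1/N$.* Then $\hat W_t(x)=\hat\mu_t(s)/2$. With $\underline C_t(s)=\min_{a'}C_t(s,a')$, we get $\hat\mu_t(s)<2\iota/(\lambda\underline C_t(s))$. Every action $a'$ has $\hat W_t(s,a')\le\hat\mu_t(s)/2$, so every action attaining the minimum is flagged, and $\underline C_t(s)$ increases by one. In this episode, the pairs at $s$ together contribute at most $\hat\mu_t(s)$. The total is $\lesssim HS\iota^2/\lambda$.

The last two cases sum to $\lesssim D\iota^2/\lambda$. ∎

We can now assemble the regret bound.

**Theorem 3.** *Under Assumption 1 and (11), with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\frac{H\iota}\eta+\eta H^2T+\frac{H\iota}\epsilon+\epsilon\iota DT+\frac{D\iota^2}\lambda+\lambda H^2T+H\sqrt{T\iota}+H^3S^2A\iota^2.$$

*Proof.* We have $\mathbb E_tq^{\pi_t^i}=q_t$. By the Azuma–Hoeffding inequality, each agent's total loss $\sum_t\langle q^{\pi^i_t},\ell_t\rangle$ exceeds $\sum_t\langle q_t,\ell_t\rangle$ by at most $H\sqrt{T\iota}$.

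Let $q^*=q^{\pi^*}$ for a policy $\pi^*$ that is best in hindsight. Every policy satisfies $\sum_xq^\pi(x)(PV_t(x)-V_t(s))=-V_t(s_1)$. Therefore
$$\langle q_t-q^*,\ell_t\rangle=\big\langle q_t-q^*,\ \Gamma_t+(\ell_t-b_t)+\Delta_t+\beta_t\big\rangle. \tag{20}$$

Since $\pi_{T+1}\le1$, (4) gives $-\sum_t\Gamma_t(x)\le(\ln A)/\eta$. Since $4H\eta\le1$ and $e^v\le1+v+v^2$ for $v\le1$,
$$\sum_a\pi_t(a|s)\Gamma_t(s,a)=\frac1\eta\ln\mathbb E_ae^{-\eta(Q_t-\mathbb E_aQ_t)}\le\eta\operatorname{Var}_aQ_t(s,a).$$
By (12), $\langle q_t,\Gamma_t\rangle\le40\eta H^2$.

Sum (20) over $t$, and apply these two bounds, Lemma 5, and Lemma 6 with $u=q^*$. The coefficient of $q^*(x)$ is at most
$$\frac{\ln A}\eta+\frac\iota\epsilon+2+3|\mathcal F(x)|+\sum_{t\in\mathcal T(x)}(\kappa_t^2+2w_t\kappa_t)-\sum_t\beta_t\le\frac{\ln A}\eta+\frac\iota\epsilon+2,$$
and $\sum_xq^*(x)=H$. The remaining terms are $40\eta H^2T$, the right side of (15), the term $R$, and the quantity bounded in Lemma 7. Together they give the stated bound.

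Finally, we count the concentration steps. There are $HSAT$ in Lemma 1, $2HST^2$ in Lemma 4, $HSA+1$ in Lemma 5, $HSA(T+1)+2$ in Lemma 6, $HSA$ in Lemma 7, and $N$ above. Their number is at most $12NHSAT^2=\delta e^{\iota}$. ∎

## VI. Lower Bound

### A. Hard Instances

The construction has order $HS$ separate decisions, each with a stake of order $H$. Only one of them is reachable in any episode, however many agents there are.

Let $L=\lfloor H/3\rfloor\ge H/5$. Each layer has a waiting state, a good state, a bad state and $S-3$ decision states. The initial state is the waiting state of layer 1.

- In the waiting state of layer $h\le L$, action 1 leads with probability $1/(L-h+1)$ to a uniformly random decision state of the next layer. Otherwise it leads to the next waiting state. All other actions lead to the bad state.
- Each decision state $j$ in layers $2,\dots,L+1$ has a special action $a_j$. It leads to the good state with probability $\frac12+\gamma$, and every other action does so with probability $\frac12$. Otherwise the next state is bad.
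- Good states lead to good states, and bad states to bad states. The loss is 1 in the bad states of layers $L+2,\dots,H$, and 0 elsewhere.

Transitions from unreachable states are fixed arbitrarily. There are $m=L(S-3)\ge HS/20$ reachable decision states, and a bad outcome costs $H'=H-L-1\ge H/3$. Set
$$\gamma=\frac18\sqrt{\frac{m\max\{1,A/N\}}T}.$$
Since $D/40\le m\max\{1,A/N\}\le D\le T$, we have $\frac18\sqrt{D/(40T)}\le\gamma\le\frac18$.

### B. Proof of Theorem 2

In each episode, the shared draws for action 1 in the waiting states select one decision state, uniformly among the $m$. Every agent either reaches that state or suffers loss $H'$. A policy $\pi$ therefore has expected loss at least
$$\frac{H'}m\sum_j\Big(\frac12-\gamma\,\pi(a_j|j)\Big),$$
while the optimal policy has expected loss $H'(\frac12-\gamma)$. Let $F_{j,a}=\frac1{NT}\sum_{t,i}\pi_t^i(a|j)\in[0,1]$. Averaging over the agents gives
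$$\mathrm{Reg}_T\ge\frac{TH'\gamma}m\sum_j(1-F_{j,a_j}). \tag{21}$$

Draw the special actions independently and uniformly. Fix $j$ and the special actions of the other states. Let $\mathbb P_a$ be the law of the whole interaction when $a_j=a$, and $\mathbb P_0$ its law when $j$ has no special action. Let $n_a$ count the episodes in which some agent visits $(j,a)$. Each such episode reveals exactly one draw for this pair. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_0n_a\le4\gamma^2\mathbb E_0n_a.$$

State $j$ is selected with probability $1/m$, and then at most $\min\{N,A\}$ of its actions are tried. So $\sum_a\mathbb E_0n_a\le T\min\{N,A\}/m$. Since $\sum_aF_{j,a}=1$, Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aF_{j,a}\le\frac1A+\sqrt{\frac{2\gamma^2T\min\{N,A\}}{mA}}=\frac1A+\frac{\sqrt2}8\le\frac34.$$

By (21), the expected regret averaged over the special actions is at least
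$$\frac{TH'\gamma}4\ge\frac{H\sqrt{DT}}{96\sqrt{40}}\ge\frac{H\sqrt{DT}}{700}.$$
Some choice of special actions attains at least this average. ∎

## VII. Conclusion

We have shown that $N$ agents who share one realization of an unknown MDP have minimax per-agent regret $\tilde\Theta(\sqrt{H^3S(1+A/N)T})$ for $T\ge H^3S^3A^2$, under both stochastic and adversarial losses. The upper bound rests on momentum recursions whose memory is matched to the importance weight between consecutive policies. We do not know whether the additive term $H^3S^2A\iota^2$ can be removed, or whether the same rate is possible when agents cannot pool their trajectories after every episode. Theorem 1 also covers independently sampling agents, but we do not claim that it is tight for them.
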